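\documentclass[reqno, a4paper, 11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{epigraph}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator\supp{supp}

\title[Perfect Secrecy from a Random List]{
    Perfect Secrecy from a Random List \\[3pt]
    \small{A Short Proof}
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alice knows two finitely-supported random variables $X$ and $Y$; Bob knows only $Y$. Cavounidis, Furlan and Georgiadis-Harris determined when a public signal independent of $X$ can nonetheless tell Bob its value. Their proof rests on the Birkhoff--von Neumann Theorem. We give a short proof from first principles, with a single exchange argument. The Birkhoff--von Neumann Theorem comes out as a consequence.
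\end{abstract}

\maketitle

\begin{epigraphs}
    \qitem{I've got a little list---I've got a little list.}{W. S. Gilbert}
\end{epigraphs}

\section{Introduction}

Alice observes a state $X$ and shares a private signal $Y$ with Bob.\footnote{Both $X$ and $Y$ take finitely many values.} She wants a public signal $Z$ from which Bob can recover $X$, while Eve, who hears only $Z$, learns nothing about it. This is the \textit{perfect secrecy} of \citet{shannon}. \citet{cfg25} prove that such a signal exists exactly when $\sum_x P_{Y\mid X}(y\mid x)\leq 1$ for every $y$. We give a simpler proof of their theorem.

Our public signal is a list with one value of $Y$ for each state. The entry for the true state is the true private signal, and the others are decoys. If the list is independent of $X$, Eve learns nothing. If no value appears twice, Bob finds the state by looking up his private signal. So Alice needs a random list whose entry at $x$ has distribution $P_{Y\mid X}(\,\cdot\mid x)$, and whose entries never repeat.

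She obtains one by making the expected number of distinct entries as large as possible. The condition of the theorem says that each value appears at most once \textit{on average}. If one realization of the list repeats a value, then another omits it. Exchanging some entries between the two adds a distinct value without altering the distribution of any entry. At the maximum, therefore, there are no repeats.

The existing proofs place the difficulty in the theorem of \citet{birkhoff} and \citet{vonneumann}, that every doubly stochastic matrix is a convex combination of permutation matrices. \citet{cfg25} pad the matrix of conditionals to a square one and apply that theorem. Their revision \citep{cfg26} cites a rectangular version instead, and \citet{iwamoto} had earlier applied it to a square case. The cited theorem is in turn usually proved either from Hall's marriage theorem and an induction on the support, or by identifying the extreme points of a polytope and using that they span it \citep[e.g.,][]{hurlbert}. Our proof needs no padding, no marriage theorem, no induction, and no theory of extreme points. Beyond counting, it uses only that a continuous function on a nonempty compact set has a maximum.

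The ingredients have precedents. Exchange along a path is the device of \citet{konig} for coloring the edges of bipartite graphs; see also \citet{dewerra}. Maximizing a count of distinct values follows the optimal edge colorings of \citet{fournier}, as presented by \citet[Chapter~6]{bondy}. We apply these ideas to two realizations of a random list, where arbitrary real probabilities need no approximation by graphs. Lists are a form of the signal representation of \citet{green}, which \citet{cheng} use to study secrecy. Our proof of necessity is the betting argument of \citet{cfg26}, condensed. The contribution is the proof of sufficiency.

\section{The Theorem}

Fix a finitely-supported joint distribution $P_{XY}$. Three properties are asked of the joint distribution $Q=Q_{XYZ}$ of the state and the two signals.

\begin{definition}
\textbf{Consistency} holds when the marginal $Q_{XY}$ equals $P_{XY}$.
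\end{definition}

\begin{definition}
\textbf{Informativeness} holds when $Q_{X\mid YZ}(\,\cdot\mid y,z)$ is a point mass for each pair $(y,z)$ of positive probability.
\end{definition}

\begin{definition}
\textbf{Perfect secrecy} holds when $Q_{X\mid Z}(\,\cdot\mid z)=P_X$ for each $z$ of positive probability.
\end{definition}

In words, the prior is respected, $X$ is a function of $(Y,Z)$, and $X$ is independent of $Z$.

\begin{theorem}[\citealp{cfg25}]\label{thm:main}
Some finitely-supported $Q_{XYZ}$ satisfies consistency, informativeness, and perfect secrecy if and only if
\begin{equation}\label{eq:condition}
    \sum_{x\in\supp X}P_{Y\mid X}(y\mid x)\leq 1
    \quad\text{for every } y\in\supp Y.
\end{equation}
\end{theorem}

\begin{proof}
{\bf(Necessity)}. By informativeness, $X=g(Y,Z)$ almost surely for some function $g:\supp Y\times\supp Z\to\supp X$. Using consistency first and perfect secrecy last,
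\[
    P_{Y\mid X}(y\mid x)=Q(Y=y\mid X=x)\leq Q\big(g(y,Z)=x\mid X=x\big)=Q\big(g(y,Z)=x\big).
\]
For fixed $y$, the right-hand side sums over $x$ to $1$.

\medskip
{\bf(Sufficiency)}. A \textit{list} is a tuple $z=(z_x)_{x\in\supp X}$ with entries in $\supp Y$. A \textit{coupling} is a distribution on lists under which each entry $z_x$ has distribution $P_{Y\mid X}(\,\cdot\mid x)$. The couplings form a compact set, which is nonempty since the entries can be drawn independently. Choose a coupling $\mu$ that maximizes the expected number of distinct values in the list. We claim that no list in $\supp\mu$ repeats a value.

Suppose $a\in\supp\mu$ contains $y$ at least twice. By \eqref{eq:condition} the expected number of occurrences of $y$ is at most one, so some $b\in\supp\mu$ omits $y$. For each $x$, draw an arrow from the value $a_x$ to the value $b_x$. Start at $y$ and follow unused arrows until stuck, say at $y'$. Arrows leave $y$ and none enters it, so $y'\neq y$. The walk has used every arrow out of $y'$, and has entered $y'$ once more than it has left. Hence $y'$ occurs more often in $b$ than in $a$.

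Exchange $a_x$ and $b_x$ for each arrow used, and call the new lists $a'$ and $b'$.\footnote{For $a=(1,1,2)$ and $b=(2,4,3)$, the walk $1\to2\to3$ gives $a'=(2,1,3)$ and $b'=(1,4,2)$.} The intermediate values of the walk cancel, so the net effect is that $a$ gives one copy of $y$ to $b$ and receives one copy of $y'$. Now $y$ is in both lists, where before it was in only one. And $y'$ is in no fewer lists than before: it is in $a'$, and if it was already in $a$, then $b$ had at least two copies and keeps one. So the sum of the two lists' numbers of distinct values has strictly increased. Move probability $\min\{\mu(a),\mu(b)\}$ from $a$ to $a'$, and the same amount from $b$ to $b'$. Entries were exchanged only within positions, so the result is still a coupling. This contradicts the choice of $\mu$, and proves the claim.

Finally, draw $X\sim P_X$ and $Z\sim\mu$ independently, and let $Y=Z_X$ be the entry of $Z$ in position $X$. Independence is perfect secrecy. Consistency holds because $\mu$ is a coupling. Informativeness holds because $X$ is the only position of $Z$ that contains $Y$.
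\end{proof}

To use the scheme, Alice observes $(x,y)$ and announces a list drawn from $\mu$ conditional on $z_x=y$. Shannon's one-time pad on $\mathbb{Z}/n\mathbb{Z}$ is the coupling $z_x=u-x$, with $u$ uniform.

When the matrix of conditionals is doubly stochastic, lists without repeats are permutations, and $\mu$ writes the matrix as a convex combination of permutation matrices. We have thus proved the Birkhoff--von Neumann Theorem along the way. Any proof of Theorem~\ref{thm:main} has to do as much. Indeed, for any solution in the $n\times n$ case and any $z\in\supp Z$, the supports of $Q_{Y\mid XZ}(\,\cdot\mid x,z)$ are $n$ disjoint nonempty subsets of an $n$-element set. They therefore define a permutation, and averaging over $z$ returns the matrix.

The one-time pad is given by a formula, whereas our coupling is a maximizer. Although the theorem does not require it, we note that a formula is available when all the conditionals are positive and \eqref{eq:condition} is strict for every $y$.\footnote{It is a rectangular adaptation of the formula of \citet{niazadeh} for random perfect matchings. They use the matrix-tree theorem and a bijection, where we use a cofactor expansion.} Number the states $1,\dots,n$, write $p_i(y)=P_{Y\mid X}(y\mid i)$ and $s(y)=1-\sum_i p_i(y)$, and set
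\[
    \nu(z)\;\propto\;\det\mathbf{M}(z)\prod_{i=1}^n p_i(z_i),
    \qquad
    \mathbf{M}_{ij}(z)=\frac{\mathbf{1}\{z_i=z_j\}-p_i(z_j)}{s(z_j)}.
\]
If $z$ has a repeat, two columns of $\mathbf{M}$ agree and its determinant vanishes. If not, each column sums to $1$ and is negative off the diagonal. Then $\mathbf{M}$ is strictly diagonally dominant by columns with positive diagonal, so its determinant is positive. Lists without repeats exist, as $\#\supp Y-n=\sum_y s(y)>0$. Thus $\nu$ is a distribution on these lists.

To see that $\nu$ is a coupling, draw the $z_i\sim p_i$ independently; it suffices that $\mathbb{E}[\det\mathbf{M}\mid z_k]$ be constant for each $k$. Replacing row $k$ by a row of ones preserves the determinant: without repeats this adds the other rows to row $k$, and with a repeat two columns still agree. Hence $\det\mathbf{M}=\sum_j C_{kj}$, the sum of the cofactors along row $k$. The cofactor $C_{kk}$ does not involve $z_k$. For $j\neq k$, the cofactor $C_{kj}$ involves $z_j$ only through row $j$, whose remaining entries have mean zero given the other coordinates of $z$. By linearity in that row, $\mathbb{E}[C_{kj}\mid z_k]=0$. So, under these two extra assumptions, $\nu$ can replace $\mu$.

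\section{Conclusion}

Alice can speak secretly in public when she can hide the private signal in a random list without repeats. The condition of Cavounidis, Furlan and Georgiadis-Harris says that each value appears at most once on average, and one exchange shows that she can then make it appear at most once always. This proves their characterization in full, with no appeal to a decomposition theorem.

\end{document}
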